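# SPLINE DENSITY ESTIMATORS WITH DATA-DRIVEN KNOTS: EQUIVALENT CONDITIONS FOR CONSISTENCY AND RATES BEYOND SATURATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciesielski's B-spline estimator of a density on the line is considered for i.i.d. samples, with knots and order that may depend on the sample in any way. For every density which is not a positive constant on an interval, $L_1$-consistency is equivalent to the convergence to zero of one explicit statistic. With nonrandom knots the estimator cannot improve on the rate $n^{-2/5}$ for smooth densities. We show that knots fitted to the sample can cancel the sampling noise and remove this limit. A single rule for the knots of the piecewise linear estimator attains the rate $n^{-s/(2s+1)}$ for compactly supported densities of every smoothness $s>0$. For all densities, its risk is at most $C_r$ times the sum of $n^{-1/2}$ and the risk of the best nonrandom knots of order $r$. No estimator has this property with $C_r$ of smaller order than $r^{1/4}$.

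## 1. Introduction

A *knot sequence* $T$ of order $r\ge1$ is a nondecreasing sequence $(t_i)_{i\in\mathbf Z}$ with $t_i<t_{i+r}$ and $t_i\to\pm\infty$ as $i\to\pm\infty$. The order is regarded as a part of $T$. The B-splines, taken right continuous, and their normalizations are

$$N_i(x)=(t_{i+r}-t_i)\,[t_i,\dots,t_{i+r};(\cdot-x)_+^{r-1}],\qquad w_i=\int N_i=\frac{t_{i+r}-t_i}{r},\qquad M_i=N_i/w_i .$$

Since $\sum_iN_i=1$, the kernel

$$Q_T(x,y)=\sum_iM_i(x)N_i(y)\tag{1.1}$$

is symmetric, nonnegative and has integral one in each variable. We also write $Q_T$ for the corresponding operator on functions and measures, and $\nu(\varphi)$ for $\int\varphi\,d\nu$.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and density $f$, and let $\mu_n$ be their empirical measure. The *spline density estimator* and its error are

$$f_{n,T}=Q_T\mu_n=\sum_i\mu_n(N_i)M_i,\qquad J_n(T)=\|f_{n,T}-f\|_1 .\tag{1.2}$$

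For equally spaced knots this is the estimator of Ciesielski [6]. For $r=1$ it is a histogram. Between two adjacent $r$-fold knots it is the polynomial estimator of [5].

Throughout, $c$ and $C$ are positive constants, absolute unless a subscript or the text says otherwise. Each $M_i$ is a log-concave density [7], with mean and variance

$$\xi_i=\frac1{r+1}\sum_{j=0}^rt_{i+j},\qquad \sigma_i^2=\frac1{(r+1)(r+2)}\sum_{j=0}^r(t_{i+j}-\xi_i)^2 .\tag{1.3}$$

The standard bounds for log-concave densities (see [16, Section 5]) give an absolute $c_0\in(0,1)$ such that

$$c_0\sigma_i^{-1}\mathbf 1\{|x-\xi_i|\le c_0\sigma_i\}\le M_i(x)\le C\sigma_i^{-1}e^{-c_0|x-\xi_i|/\sigma_i}.\tag{1.4}$$

B-splines are also totally positive [3]. In particular,

$$N_i(x)N_j(y)\le N_i(y)N_j(x)\qquad\text{for } i\le j,\ y\le x .\tag{1.5}$$

For a fixed order $r\ge2$ and nonrandom, equally spaced knots of step $h_n$, Krzykowski [15] proved that weak, strong and exponential $L_1$-consistency are each equivalent to $h_n\to0$, $nh_n\to\infty$. The corresponding theorem for kernel estimators is due to Devroye [9]. Here we ask what happens when the sample is allowed to place every knot: when is (1.2) consistent, and how accurate can it be?

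## 2. The Theorems

As in [15], $Y_n\to0$ *exponentially* means that for each $\varepsilon>0$ we have $\Pr\{|Y_n|>\varepsilon\}\le e^{-bn}$ for some $b>0$ and all large $n$. A density is *nowhere flat* if there is no interval on which it equals a positive constant almost everywhere. Put

$$\theta_{n,T}(x)=\sum_iN_i(x)\min\Big\{1,\ \sigma_i+\frac1{n\sigma_i}\Big\},\qquad \Theta_n(T)=\frac1n\sum_{j=1}^n\theta_{n,T}(X_j).$$

By (1.3), $\Theta_n(T)$ is computed from the knots and the sample alone.

**Theorem A.** *For every density $f$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. For $n\ge n_0$, outside an event of probability at most $e^{-\delta n}$, and simultaneously for all knot sequences $T$ of all orders:*

(a) *$\Theta_n(T)\le\delta$ implies $J_n(T)\le\varepsilon$;*

(b) *if $f$ is nowhere flat, $J_n(T)\le\delta$ implies $\Theta_n(T)\le\varepsilon$.*

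*Hence, for nowhere flat $f$ and any data-driven $T_n$, we have $J_n(T_n)\to0$ in probability, almost surely or exponentially if and only if $\Theta_n(T_n)\to0$ in the same sense.*

Part (b) fails for every other density, since a consistent histogram may keep a flat interval as one cell.

**Corollary.** *For nonrandom knot sequences $T_n$ of arbitrary orders, the following are equivalent:*

(i) *$\theta_{n,T_n}\to0$ in Lebesgue measure on every bounded interval;*

(ii) *$J_n(T_n)\to0$ in probability for some nowhere flat, almost everywhere positive $f$;*

(iii) *$J_n(T_n)\to0$ in probability for every $f$;*

(iv) *$J_n(T_n)\to0$ almost surely for every $f$;*

(v) *$J_n(T_n)\to0$ exponentially for every $f$.*

For histograms, necessary and sufficient conditions on nonrandom partitions were found by Abou-Jaoude [1], and sufficient conditions on data-driven partitions by Lugosi and Nobel [17]. For one data-driven kernel bandwidth see [10, Chapter 6].

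We turn to rates. Let $\mathcal T$ be the countable family of knot sequences of order $2$ whose knots are simple and rational, and coincide with the integers outside a bounded interval. For $T\in\mathcal T$, the estimator is a continuous piecewise linear density.

Call $g$ *regular* on a bounded interval $I$ if it is absolutely continuous there and the total variation of $g'$ on $I$ is at most $\inf_I|g'|$. Let $\Lambda(f)$ be the infimum of $\sum\mu(I)^{1/2}$ over countable families of disjoint bounded intervals which carry $\mu$ and on each of which $f$ is regular. It is finite, for instance, for the normal, gamma, beta and Student densities. Finally, put

$$\rho_n(p)=\min\{p,\sqrt{p/n}\},\qquad \mathcal E_{n,q}(f)=\inf\Big\{\|f-g\|_1+\sum_{I\in\pi}\rho_n(\mu(I))\Big\}.$$

The infimum is over locally finite partitions $\pi$ of $\mathbf R$ into intervals and functions $g$ which are polynomials of degree less than $q$ on each of them. The function $\rho_n$ is increasing and subadditive, so $\mathcal E_{n,q}(f)\ge n^{-1/2}$.

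**Theorem B.** (a) *For every $f$ and $n$,*
$$E\inf_{T\in\mathcal T}J_n(T)\le C\Lambda(f)\,n^{-1/2}.$$

(b) *There is a rule $\hat T_n\in\mathcal T$, depending only on the sample, such that for every density $f$ and all $n,q\ge1$,*
$$EJ_n(\hat T_n)\le C_q\,\mathcal E_{n,q}(f).$$
*In particular, let $s>0$. If $f$ has compact support and its $L_1$ modulus of smoothness of some order is $O(t^s)$, then $EJ_n(\hat T_n)=O(n^{-s/(2s+1)})$.*

Let $R_{n,r}(f)$ be the infimum of $EJ_n(T)$ over all nonrandom $T$ of order $r$. These knots may be chosen with full knowledge of $f$.

**Theorem C.** *Let $\hat T_n$ be the rule of Theorem B.*

(a) *For all $f$, $n$ and $r$, we have $EJ_n(\hat T_n)\le C_r\,(R_{n,r}(f)+n^{-1/2})$.*

(b) *For every compactly supported density of class $C^3$, we have $EJ_n(\hat T_n)/\inf_rR_{n,r}(f)\to0$.*

(c) *For $r\ge2$, $n\ge n_0(r)$ and any estimator $\tilde f_n$, there is a density $f$ with*
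$$E\|\tilde f_n-f\|_1\ge c\,r^{1/4}\,(R_{n,r}(f)+n^{-1/2}).$$

The rate in Theorem B(b) is the minimax rate, and other estimators are known to attain it. The point is that the positive, piecewise linear estimator (1.2) attains it for every $s$ through its knots alone. Nonnegative kernel estimators with a global bandwidth are limited to $n^{-2/5}$ [10, Chapter 5]. So is (1.2) with any knots independent of the sample (Lemma 9). Variable bandwidths [2] and data sharpening [13] pass this limit by cancelling bias. Here the knots cancel the fluctuations of the empirical distribution function.

Devroye and Lugosi showed that one kernel bandwidth can be tuned to within a constant factor for all densities [11], while a bandwidth depending on the location cannot [12]. By Theorem C, a whole knot sequence can be tuned in this way, up to the term $n^{-1/2}$, exactly when the order is kept bounded.

The rule $\hat T_n$ is defined through an auxiliary estimator, and we make no claim about its computational cost. We prove Theorem B for order $2$ only, and we do not determine the exact growth of $C_r$.

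Four lemmas carry the spline theory and one variance bound. Let $\nu^*$ denote the centered Hardy–Littlewood maximal function of a measure $\nu$.

**Lemma 1.** *Let $T$ be any knot sequence and $b>0$.*

(a) *For an absolutely continuous density $g$,*
$$\|Q_Tg-g\|_1\le Cb\|g'\|_1+2\sum_{\sigma_i>b}\int gN_i .$$

(b) *For a bounded interval $B$, we have $\sum_{\sigma_i\ge b}\sup_BN_i\le C(1+|B|/b)$.*

(c) *If $\nu$ is a probability measure and $|x-\xi_i|\le c_0\sigma_i$, then*
$$\Big|\nu(-\infty,x]-\int_{-\infty}^xQ_T\nu\Big|\le C\sigma_i\big(\nu^*(x)+Q_T\nu(x)\big).$$

Proof. Let $\Phi_i$ be the distribution function of $M_i$.

(a) We have
$$\|Q_Tg-g\|_1\le\sum_iw_i\iint M_i(x)M_i(y)|g(x)-g(y)|\,dx\,dy .$$
The $i$-th term is at most $2\int gN_i$. It is also at most $2w_i\int|g'|\Phi_i(1-\Phi_i)$. For $z\le\xi_i$ and $u\ge0$, log-concavity gives $M_i(z-u)M_i(\xi_i)\le M_i(z)M_i(\xi_i-u)$. Integrating in $u$ and using (1.4), we get $\Phi_i(z)\le\sigma_iM_i(z)/c_0$. The same bound holds for $1-\Phi_i(z)$ when $z\ge\xi_i$. Thus the $i$-th term is at most $C\sigma_i\int|g'|N_i$. Use this bound when $\sigma_i\le b$ and the first one otherwise.

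(b) Fix $x\in B$. By unimodality and (1.4), $N_i\ge cN_i(x)$ on the convex hull of $x$ and $[\xi_i-c_0\sigma_i,\xi_i+c_0\sigma_i]$. If $\sigma_i\ge b$, this hull meets $[x-b,x+b]$ in length at least $c_0b$. Hence $\sup_BN_i\le Cb^{-1}\int_{B+[-b,b]}N_i$, and we sum over $i$.

(c) The difference to be estimated is $\sum_jd_j$, where
$$d_j=\int_{(-\infty,x]}N_j\,d\nu-\nu(N_j)\Phi_j(x)=\nu(N_j)(1-\Phi_j(x))-\int_{(x,\infty)}N_j\,d\nu .$$
By (1.5), $N_j(y)\le N_j(x)M_i(y)/M_i(x)$ both when $j\ge i$, $y\le x$ and when $j<i$, $y>x$. Using the first form of $d_j$ for $j\ge i$ and the second for $j<i$, we obtain
$$|d_j|\le\frac{N_j(x)\nu(M_i)+\nu(N_j)M_j(x)}{M_i(x)},\qquad \sum_j|d_j|\le\frac{\nu(M_i)+Q_T\nu(x)}{M_i(x)} .$$
By (1.4), $M_i(x)\ge c_0/\sigma_i$ and $M_i(y)\le C\sigma_i^{-1}e^{-c_0|y-x|/\sigma_i}$. The latter gives $\nu(M_i)\le C\nu^*(x)$. ∎

The next lemma takes the place of Lemma 3 of [15], whose Fourier proof needs equally spaced knots.

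**Lemma 2.** *Let $f$ be nowhere flat and $\varepsilon,b>0$. There is $\delta>0$ such that, for all $T$, $\|Q_Tf-f\|_1\le\delta$ implies $\sum_{\sigma_i>b}\mu(N_i)\le\varepsilon$.*

Proof. Put $\psi=f/(1+f)$. Then $(\psi(x)-\psi(y))^2\le(f(x)-f(y))(\psi(x)-\psi(y))$. By the symmetry of $Q_T$, for any density $f$,

$$\iint Q_T(x,y)(\psi(x)-\psi(y))^2dx\,dy\le2\int(f-Q_Tf)\psi\le2\|Q_Tf-f\|_1 .\tag{2.1}$$

Let $\gamma(x)$ be the infimum over $z$ of the mean of $(\psi(x)-\psi(\cdot))^2$ on $[z,z+c_0b]$. If $f(x)>0$, this mean is positive and continuous in $z$, and tends to $\psi(x)^2$ as $|z|\to\infty$. So $\gamma>0$ wherever $f>0$.

For $\sigma_i>b$, (1.4) gives $\int M_i(y)(\psi(x)-\psi(y))^2dy\ge c_0^2\gamma(x)$. With $W=\sum_{\sigma_i>b}N_i\le1$, (2.1) yields $\int W\gamma\le2\delta/c_0^2$. Therefore
$$\int Wf\le\mu\{f>\lambda\gamma\}+2\lambda\delta/c_0^2 .$$
Choose $\lambda$ large and then $\delta$ small. ∎

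For a signed measure $\nu$ and an interval $I$, let $\|\nu\|_I$ be the supremum of $|\nu(I')|$ over intervals $I'\subset I$. Integrable functions are identified with measures. The following deterministic lemma is the key to Theorem B: suitable knots turn closeness of distribution functions into closeness in $L_1$.

**Lemma 3** (cancellation by the knots). *Let $g$ be regular on $I=[y,z]$. Let $\nu$ be a finite signed measure on $I$ with no atoms at $y$ and $z$, and let $\Delta>\|\nu-g\|_I$. There are knots $y=t_0<\dots<t_k=z$ such that the operator $Q$ of order $2$ with these knots, $y$ and $z$ being doubled, satisfies*
$$\int_I|Q\nu-g|\le16\Delta .$$

Proof. The derivative $g'$ has constant sign. Changing the signs of $g$ and $\nu$ if necessary, assume $g'\ge0$. Put $D(x)=\nu[y,x]-\int_y^xg$, so that $|D|\le\Delta$. Given $t_i<z$, consider the continuous function

$$p(t)=\int_{t_i}^t\big(g(x)-g(t_i)\big)\frac{t-x}{t-t_i}\,dx+\frac1{t-t_i}\int_{t_i}^tD(x)\,dx,\qquad t_i<t\le z .\tag{2.2}$$

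Let $t_{i+1}$ be the first $t$ with $p(t)=2\Delta$, or $z$ if there is none. Since $p(t)\le(t-t_i)^2\sup g'/6+\Delta$, all steps but the last are bounded below. So $z$ is reached after finitely many steps.

In this proof $N_i$, $0\le i\le k$, denotes the hat function with peak at $t_i$, and $w_i$ its integral. For $0\le i<k$ let $h_i=t_{i+1}-t_i$. Let $D_i$ be the mean of $D$, and $o_i$ the oscillation of $g'$, on $[t_i,t_{i+1}]$. Put
$$\alpha_i=\int_{t_i}^{t_{i+1}}(g-g(t_i))N_i,\qquad \beta_i=\int_{t_i}^{t_{i+1}}(g(t_{i+1})-g)N_{i+1}.$$
Set also $D_{-1}=\alpha_{-1}=\beta_{-1}=\alpha_k=0$, $D_k=D(z)$, and $p_i=\alpha_i+D_i$.

Integration by parts gives $\nu(N_i)-\int gN_i=D_i-D_{i-1}$. Moreover $\int gN_i-w_ig(t_i)=\alpha_i-\beta_{i-1}$. Hence

$$\nu(N_i)-w_ig(t_i)=(p_i-p_{i-1})+(\alpha_{i-1}-\beta_{i-1}),\qquad0\le i\le k .\tag{2.3}$$

By construction, $p_{-1}=0$, $p_0=\dots=p_{k-2}=2\Delta$, $-\Delta\le p_{k-1}\le2\Delta$ and $|p_k|\le\Delta$. Thus $\sum|p_i-p_{i-1}|\le8\Delta$, and $\alpha_i\le3\Delta$ for all $i$.

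Each of $\alpha_i$ and $\beta_i$ is $h_i^2/6$ times a weighted mean of $g'$ on $[t_i,t_{i+1}]$. Consequently $|\alpha_i-\beta_i|\le h_i^2o_i/6$ and $h_i^2\inf_Ig'\le18\Delta$. Regularity gives $\sum o_i\le\inf_Ig'$, so $\sum h_i^2o_i\le18\Delta$.

The interpolant $\sum g(t_i)N_i$ is within $\sum h_i^2o_i/4$ of $g$ in $L_1(I)$. It is within $\sum|\nu(N_i)-w_ig(t_i)|$ of $Q\nu$. By (2.3), the total is at most $8\Delta+18\Delta(\frac16+\frac14)\le16\Delta$. ∎

**Lemma 4.** *If $\varphi_j\ge0$, $\sum_j\varphi_j\le1$ and $t>0$, then*
$$\sum_jE|\mu_n(\varphi_j)-\mu(\varphi_j)|\ge ct\sum_j\rho_n(\mu\{\varphi_j\ge t\})-n^{-1/2}.$$

Proof. Replace the number of observations by an independent Poisson variable of mean $n$, keeping the factor $1/n$. This changes the left side by at most $n^{-1/2}$. Let $S=\sum_l\varphi_j(X_l)$ be the resulting sum and $S'$ an independent copy. Then $2E|S-ES|\ge E|S-S'|$, and $S-S'$ is a sum with independent random signs over a Poisson sample of mean size $2n$.

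By Khinchine's inequality, $E|S-S'|\ge ctE\sqrt Y$, where $Y$ is Poisson with mean $\lambda=2n\mu\{\varphi_j\ge t\}$. Hölder's inequality gives $E\sqrt Y\ge(EY)^{3/2}(EY^2)^{-1/2}=\lambda/\sqrt{1+\lambda}$, and the lemma follows. ∎

## 3. Proof of Theorem A

Write
$$u_n(T,A)=\sum_{\sigma_i<A/n}\mu_n(N_i),\qquad v_n(T,b)=\sum_{\sigma_i>b}\mu_n(N_i),\qquad S_n(T)=\sum_i|\mu_n(N_i)-\mu(N_i)| .$$
Clearly $\|f_{n,T}-Q_Tf\|_1\le S_n(T)$. A statement holds *overwhelmingly* if, for all large $n$, it holds for all $T$ outside one event whose probability is exponentially small in $n$. The next two lemmas are valid for every density.

**Lemma 5.** *For $\varepsilon>0$ and all sufficiently large $A$, overwhelmingly $S_n(T)\le\varepsilon+2u_n(T,A)$.*

Proof. Take a bounded density $g$ supported in some $[-R,R]$, with $\|f-g\|_1\le\varepsilon$. By [15, Lemma 1] and its proof, there are $\lambda_1,\lambda_2,\lambda_3>0$, depending only on $f$ and $\varepsilon$, such that for a partition into intervals $B$ of length $K/n$,
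$$\Pr\Big\{\sum_B|\mu_n(B)-\mu(B)|>\varepsilon\Big\}\le\exp\{-\lambda_1n+\lambda_2n/K+\lambda_3\}.$$
Fix $K>2\lambda_2/\lambda_1$ and work outside this event. By adding or removing mass in each $B$, we obtain a measure $\nu$ with $\nu(B)=\int_Bg$ for all $B$, whose variation distance from $\mu_n$ is at most $2\varepsilon$.

Since $N_i$ is unimodal, for $n\ge K$,
$$\Big|\nu(N_i)-\int gN_i\Big|\le\sum_B\operatorname{osc}_BN_i\int_Bg\le\frac{2K\|g\|_\infty}{n}\sup_{[-R-1,R+1]}N_i .$$
By Lemma 1(b), the sum of these terms over $\sigma_i\ge A/n$ is at most $\varepsilon$ when $A$ and $n$ are large. Hence
$$S_n(T)=2\sum_i(\mu_n(N_i)-\mu(N_i))_+\le2u_n(T,A)+8\varepsilon .$$
Replace $\varepsilon$ by $\varepsilon/8$. ∎

The converse cannot rest on a variance calculation, because data-driven knots may cancel noise. We use Lemma 1(c) instead.

**Lemma 6.** *For $\varepsilon,A>0$ there is $\delta>0$ such that, overwhelmingly, $J_n(T)\le\delta$ implies $u_n(T,A)\le\varepsilon$.*

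Proof. Let $F$, $F_n$ and $\hat F$ be the distribution functions of $\mu$, $\mu_n$ and $f_{n,T}$. Suppose that $J_n(T)\le\delta$. Let $G$ be the union of the intervals $[\xi_i-c_0\sigma_i,\xi_i+c_0\sigma_i]$ with $\sigma_i<A/n$. By (1.4),

$$2c_0^2u_n(T,A)\le\int_Gf_{n,T}\le\mu(G)+\delta .\tag{3.1}$$

By the maximal inequality, $\{\mu_n^*+f_{n,T}>\lambda\}$ has Lebesgue measure at most $C/\lambda$. Fix $\lambda$, depending only on $f$ and $\varepsilon$, so that its $\mu$-measure is at most $\varepsilon$. Let $G'$ be the part of $G$ outside this set. By Lemma 1(c), $|F_n-\hat F|\le a/n$ on $G'$, where $a=1+CA\lambda$.

Divide the line into $k=\lfloor n/K\rfloor\ge2$ intervals $B$ with $\mu(B)=1/k$. The total variation of $\hat F-F$ is at most $\delta$. Its oscillation therefore exceeds $1/n$ on at most $n\delta$ of these intervals, and they have total $\mu$-measure at most $2K\delta$. If $B$ is any other interval and $x,y\in B\cap G'$, then

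$$|(F_n-F)(x)-(F_n-F)(y)|\le3a/n .\tag{3.2}$$

For every $B$, let $\tau_B$ be $k^2$ times the $\mu\otimes\mu$-measure of the pairs in $B^2$ satisfying (3.2). Put $\bar\tau=k^{-1}\sum_B\tau_B$. This variable does not depend on $T$. On the intervals just considered, $\mu(B\cap G')\le\sqrt{\tau_B}/k$, so

$$\mu(G)\le\varepsilon+2K\delta+\sqrt{\bar\tau}.\tag{3.3}$$

The atoms of a binomial $(n,p)$ law with $p\le\frac12$ are at most $C/\sqrt{np}$. Hence
$$E\tau_B\le Ca\int_0^1\!\!\int_0^1(K|u-v|)^{-1/2}du\,dv\le CaK^{-1/2}.$$
Fix $K$ so that $E\bar\tau\le\varepsilon^2/2$. Moving one observation alters at most two of the $\tau_B$, and so changes $\bar\tau$ by at most $2/k$. By the bounded differences inequality, $\Pr\{\bar\tau>\varepsilon^2\}$ is exponentially small. Outside this event, (3.1) and (3.3) give $u_n(T,A)\le C\varepsilon$ for $\delta=\varepsilon/(2K+1)$. Rescaling $\varepsilon$ finishes the proof. ∎

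Proof of Theorem A. It suffices to obtain the conclusions with $C\varepsilon$ in place of $\varepsilon<1$.

(a) Choose a smooth compactly supported density $g$ with $\|f-g\|_1\le\varepsilon$, and $b\le1$ with $b\|g'\|_1\le\varepsilon$. Take $A\ge1$ from Lemma 5. If $\Theta_n(T)\le\delta$, then $u_n(T,A)\le A\delta$ and $v_n(T,b)\le\delta/b$. Both are at most $\varepsilon$ for small $\delta$, and then overwhelmingly $S_n(T)\le3\varepsilon$. By Lemma 1(a),
$$J_n(T)\le S_n(T)+2\varepsilon+\|Q_Tg-g\|_1\le S_n(T)+C\varepsilon+2\big(v_n(T,b)+S_n(T)+\varepsilon\big)\le C\varepsilon .$$

(b) By Lemma 2, choose $\eta\le\varepsilon$ such that $\|Q_Tf-f\|_1\le4\eta$ implies $\sum_{\sigma_i>\varepsilon}\mu(N_i)\le\varepsilon$. Take $A\ge1/\varepsilon$ from Lemma 5 and then $\delta\le\eta$ from Lemma 6, both applied with $\eta$. Overwhelmingly, $J_n(T)\le\delta$ gives in turn
$$u_n(T,A)\le\eta,\qquad S_n(T)\le3\eta,\qquad\|Q_Tf-f\|_1\le4\eta,\qquad v_n(T,\varepsilon)\le4\varepsilon .$$
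Hence $\Theta_n(T)\le u_n(T,A)+v_n(T,\varepsilon)+\varepsilon+1/A\le7\varepsilon$. ∎

Proof of the Corollary. Here $\Theta_n(T_n)$ is a mean of i.i.d. variables in $[0,1]$, with expectation $\int\theta_{n,T_n}f$. Under (i) this expectation tends to zero for every $f$, so Hoeffding's inequality and Theorem A(a) give (v). Under (ii), Theorem A(b) shows that it tends to zero for an almost everywhere positive $f$, which gives (i). The implications (v) ⇒ (iv) ⇒ (iii) ⇒ (ii) are immediate. ∎

## 4. Proof of Theorem B

We first bound $J_n^*=\inf_{T\in\mathcal T}J_n(T)$, and then show how to find good knots without knowing $f$.

**Lemma 7.** *Let $\pi$ be a countable family of disjoint bounded intervals. Let $g$ be regular on each of them and zero elsewhere. Then*

$$EJ_n^*\le C\Big(\|f-g\|_1+\sum_{I\in\pi}\rho_n(\mu(I))\Big).\tag{4.1}$$

*Moreover, $EJ_n^*\le C_q\mathcal E_{n,q}(f)$ for every $q$.*

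Proof. Discarding intervals of arbitrarily small total $\mu$-measure, we may assume that $\pi$ is finite. Put double knots at all endpoints. The operator then acts separately on each $I$ and on the complement $O$ of their union. Almost surely no observation is an endpoint.

Apply Lemma 3 to $\mu_n$ on each $I$, and use integer knots far away. A small perturbation makes the knots simple and rational. It changes $f_{n,T}$ arbitrarily little in $L_1$, because $M_i$ varies continuously in $L_1$, and $N_i(x)$ varies continuously when $x$ is not a double knot. Hence
$$J_n^*\le\sum_{I\in\pi}\Big(16\|\mu_n-\mu\|_I+17\int_I|f-g|\Big)+\mu_n(O)+\mu(O).$$
Here $\mu(O)\le\|f-g\|_1$. Trivially $E\|\mu_n-\mu\|_I\le2\mu(I)$. Conditioning on the number of observations in $I$ and using the Dvoretzky–Kiefer–Wolfowitz inequality, we also get $E\|\mu_n-\mu\|_I\le C\sqrt{\mu(I)/n}$. This proves (4.1).

Now let $g$ be a polynomial of degree less than $q$ on a bounded interval $I$. If $g'$ is constant, $g$ is regular. Otherwise cut $I$ at the real parts of the zeros of $g'$. Cut each resulting interval, of length $\ell$ say, at the distances $2^{-j}\ell$, $j\ge1$, from both ends. Divide each part into $2q$ equal intervals $I'$.

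Since $g''/g'=\sum_l(x-z_l)^{-1}$ over the zeros $z_l$ of $g'$, we have $\int_{I'}|g''/g'|\le\frac12$. Thus $\int_{I'}|g''|\le\frac12e^{1/2}\inf_{I'}|g'|$, and $g$ is regular on each $I'$. Also $\sum|I'|^{1/2}\le C_q|I|^{1/2}$. As $\sup_I|g|\le C_q|I|^{-1}\int_I|g|$,
$$\mu(I')\le\int_{I'}|f-g|+C_q\frac{|I'|}{|I|}\Big(\mu(I)+\int_I|f-g|\Big).$$
We have $\rho_n(p+p')\le\rho_n(p)+p'$ and $\rho_n(tp)\le\max(t,\sqrt t)\rho_n(p)$. Therefore
$$\sum_{I'}\rho_n(\mu(I'))\le C_q\Big(\rho_n(\mu(I))+\int_I|f-g|\Big).$$
Apply this to each bounded interval in the definition of $\mathcal E_{n,q}(f)$. On an unbounded one, an integrable polynomial vanishes. The second assertion now follows from (4.1). ∎

The auxiliary estimator uses the minimum distance method of Yatracos [18]. Bounds of order $\sqrt{k/n}$ for $k$ polynomial pieces, up to logarithms, are in [4]. Dyadic blocks of order statistics with a square root penalty are used in [14]. We prove the form that we need.

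**Lemma 8.** *There is an estimator $\tilde f_n$ with $E\|\tilde f_n-f\|_1\le C_q\mathcal E_{n,q}(f)$ for all $f$, $n$ and $q$.*

Proof. We may assume $n\ge4$. Let $m$ be the power of two with $n/4<m\le n/2$. The first $m-1$ observations cut the line into $m$ *cells*, closed on the right. A *block* is a union of cells whose ranks form a dyadic interval. Let $l(B)$ be the number of cells in a block $B$. Put $\nu=m^{-1}\sum_{j<m}\delta_{X_j}$. For a partition $\pi$ into blocks, put
$$P(\pi)=\kappa m^{-1}\sum_{B\in\pi}\sqrt{l(B)},$$
where $\kappa$ is an absolute constant chosen below.

*Step 1: a deviation bound.* We show that for all block partitions $\pi$,

$$\sum_{B\in\pi}\|\nu-\mu\|_B\le P(\pi)+Z,\qquad\text{where } Z\ge0,\quad EZ\le Cn^{-1/2}.\tag{4.2}$$

Represent the $\mu$-measures of the cells as $e_j/\Sigma$, where $e_1,\dots,e_m$ are independent standard exponential variables with sum $\Sigma$. Let $W_B$ be the largest absolute partial sum of the $e_j-1$ within $B$, and put $\zeta_B=2(1+W_B)/\sqrt{l(B)}$. Then
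$$\|\nu-(\Sigma/m)\mu\|_B\le m^{-1}\sqrt{l(B)}\,\zeta_B .$$
Since $Ee^{t(e_j-1)}\le e^{t^2}$ for $|t|\le\frac12$, Doob's inequality gives $Ee^{\zeta_B/4}\le C$.

Let $y_B$ be the maximum of $l(B)^{-1/2}\sum_{B'}\sqrt{l(B')}(\zeta_{B'}-\kappa)$ over block partitions of $B$. For a cell, $y_B=\zeta_B-\kappa$. If $B$ has halves $B_1$ and $B_2$, then
$$y_B=\max\{\zeta_B-\kappa,\ (y_{B_1}+y_{B_2})/\sqrt2\},$$
and $y_{B_1},y_{B_2}$ are independent. For large $\kappa$, induction and Jensen's inequality give
$$Ee^{y_B/4}\le Ce^{-\kappa/4}+(1/4)^{\sqrt2}\le1/4 .$$
So (4.2) holds with $Z=|\Sigma/m-1|+m^{-1/2}(y_{\mathbf R})_+$.

*Step 2: a fixed degree.* For integrable $g$ put
$$d(g)=\max_{\pi}\Big(\sum_{B\in\pi}\|\nu-g\|_B-P(\pi)\Big)_+ ,$$
the maximum being over block partitions. By (4.2), $d(g)\le\|f-g\|_1+Z$. Let $(g_q,\pi_q)$ minimize $d(g)+P(\pi)$ to within $1/n$, over block partitions $\pi$ and integrable $g$ of degree less than $q$ on each block. Rational coefficients suffice, so the choice can be made measurable.

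Let $(g,\pi)$ be any competitor. The common refinement $\pi'$ of $\pi$ and $\pi_q$ consists of blocks of these two partitions, so $P(\pi')\le P(\pi)+P(\pi_q)$. On each of its blocks, $g_q-g$ has fewer than $q$ sign changes. Hence
$$\|g_q-g\|_1\le q\sum_{B\in\pi'}\|g_q-g\|_B\le q\big(d(g_q)+d(g)+2P(\pi')\big)\le4q\big(d(g)+P(\pi)+1/n\big).$$
It follows that

$$\|g_q-f\|_1\le5q\big(\|f-g\|_1+P(\pi)+Z+1/n\big).\tag{4.3}$$

Now take a nonrandom pair $(g,\pi)$ from the definition of $\mathcal E_{n,q}(f)$, and let $\mathcal E$ be its value. Merge each run of intervals with $\mu(I)<1/n$ into one interval, and put $g=0$ there. The number of runs exceeds the number of other intervals by at most one. The new partition is finite and satisfies
$$\|f-g\|_1+\sum_I\big(\sqrt{\mu(I)/n}+1/n\big)\le C\mathcal E .$$

Form a block partition from the cells that contain a breakpoint and the maximal blocks that contain none. Put $g=0$ on the former. The cell containing a given point has expected $\mu$-measure at most $2/m$, and contributes $\kappa/m$ to $P$. Each $I$ contains at most two maximal blocks of each size, and these sizes are at most $m\nu(I)+1$. Their expected contribution to $P$ is thus at most $C(\sqrt{\mu(I)/n}+1/n)$. By (4.3),

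$$E\|g_q-f\|_1\le Cq\,\mathcal E_{n,q}(f).\tag{4.4}$$

*Step 3: choice of the degree.* Let $\nu'$ be the empirical measure of the unused observations, and let $s_{qp}=\operatorname{sgn}(g_q-g_p)$. Put
$$H(q)=\sup_p\Big(\Big|\int s_{qp}g_q-\nu'(s_{qp})\Big|-\frac p{\sqrt n}\Big)_+,\qquad Z'=\sup_{q,p}\Big(|(\nu'-\mu)(s_{qp})|-\frac{q+p}{\sqrt n}\Big)_+ .$$
Hoeffding's inequality, summed over $q$ and $p$, gives $EZ'\le Cn^{-1/2}$. Also $H(q)\le\|g_q-f\|_1+q/\sqrt n+Z'$. Let $\hat q$ minimize $H(q)+q/\sqrt n$. For every $q$,
$$\|g_{\hat q}-g_q\|_1=\int s_{\hat qq}(g_{\hat q}-g_q)\le H(\hat q)+H(q)+\frac{q+\hat q}{\sqrt n}\le2H(q)+\frac{2q}{\sqrt n}.$$
By (4.4), $\tilde f_n=g_{\hat q}$ has the required property. ∎

Proof of Theorem B. Part (a) is (4.1) with $g=f$.

For (b), enumerate $\mathcal T$ and let $\hat T_n$ be the first element that minimizes $\|f_{n,T}-\tilde f_n\|_1$ to within $1/n$. Then
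$$J_n(\hat T_n)\le J_n^*+2\|\tilde f_n-f\|_1+1/n,$$
and Lemmas 7 and 8 give the inequality.

If the modulus of smoothness of order $q$ is $O(t^s)$, piecewise polynomials of degree less than $q$ on a grid of step $1/k$ approximate $f$ in $L_1$ to within $O(k^{-s})$ [8]. If the support is compact, only $O(k)$ intervals have positive mass. Thus $\mathcal E_{n,q}(f)=O(k^{-s}+\sqrt{k/n})$, and we take $k=\lceil n^{1/(2s+1)}\rceil$. ∎

## 5. Proof of Theorem C

For nonrandom $T$ write $R=EJ_n(T)$. By Jensen's inequality,

$$\|Q_Tf-f\|_1\le R,\qquad E\|f_{n,T}-Q_Tf\|_1\le2R .\tag{5.1}$$

Proof of (a). Let $T$ have order $r$. The stability inequality for B-splines states that $\sum|a_i|\le C_r\|\sum a_iM_i\|_1$, with $C_r$ independent of the knots [8, Chapter 5]. Together with (5.1) and Lemma 4, it gives
$$\sum_i\rho_n(\mu\{N_i\ge1/r\})\le C_r(R+n^{-1/2}).$$
Each knot interval $I$ is covered by the sets $\{N_i\ge1/r\}$ of the $r$ B-splines that do not vanish on it. Each B-spline serves at most $r$ intervals. By subadditivity, $\sum_I\rho_n(\mu(I))\le C_r(R+n^{-1/2})$. Taking $g=Q_Tf$, we get $\mathcal E_{n,r}(f)\le C_r(R+n^{-1/2})$. Now apply Theorem B. ∎

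For the densities in (b), Theorem B gives the rate $n^{-3/7}$. So (b) follows from the next lemma.

**Lemma 9.** *If $f$ is of class $C^1$ and nonconstant on some interval, then $\liminf_nn^{2/5}\inf_rR_{n,r}(f)>0$.*

Proof. Constants here may depend on $f$. Choose a compact interval $I$ and $\kappa>0$ such that $\psi=f/(1+f)$ satisfies $\psi\ge2\kappa$ and $|\psi'|\ge\kappa$ on $I$. Divide $I$ into $k=\lceil n^{1/5}\rceil$ intervals $B$ of length $b$. For large $n$, $b\le\kappa$. If $R>|I|b^2/4$ there is nothing to prove, so assume the contrary.

Let $\varphi_B(y)=\int_BQ_T(x,y)\,dx$. Let $\varphi_B^0(y)$ be the same integral restricted to $|\psi(x)-\psi(y)|\le b$. By (2.1) and (5.1),
$$\sum_B\int\varphi_B^0\ge|I|-2R/b^2\ge|I|/2 .$$
The functions $\varphi_B^0$ vanish outside $\{f\ge\kappa\}$, a set of measure at most $1/\kappa$. At each point at most $2+2/\kappa$ of them are nonzero. Hence, for a fixed small $t>0$,
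$$\sum_B\int\varphi_B^0\mathbf 1\{\varphi_B^0\ge t\}\ge kb/4 .$$
Each term is at most $b$, so at least $k/8$ terms are at least $b/8$. Since $\varphi_B^0\le\varphi_B\le1$, these $B$ satisfy $\mu\{\varphi_B\ge t\}\ge\kappa b/8$.

Finally, $\sum_B|\mu_n(\varphi_B)-\mu(\varphi_B)|\le\|f_{n,T}-Q_Tf\|_1$. Lemma 4 and (5.1) give $2R\ge ck\rho_n(b)-n^{-1/2}\ge cn^{-2/5}$ for large $n$. ∎

Proof of (c). As in [12], the idea is to store information about $f$ in the smoothing parameters. Fix $r\ge2$ and let $n\to\infty$. The $o$ and $O$ terms may depend on $r$, while $c$ and $C$ do not.

*The densities.* Fix a $C^2$ density $f_0$, comparable to $(1+|x|)^{-4}$, with $f_0''\in L_1$ and $f_0(x)=(1+x)/4$ on $[0,1]$. Let $\varphi$ be a Meyer wavelet dilated by $6$. It is a real Schwartz function with integral zero. Its Fourier transform is supported in $[-\pi/2,\pi/2]$, and its translates by multiples of $6$ are orthogonal, with squared norm $6$.

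Put $h=n^{-1/4}$ and $\varepsilon=c_1(nh)^{-1/2}$, with a small absolute $c_1$. For the integers $j$ with $6jh\in[\frac13,\frac23]$ and signs $\omega_j$, let
$$\varphi_j(x)=\varphi(x/h-6j),\qquad f_\omega=f_0+\varepsilon\sum_j\omega_j\varphi_j .$$
We have $\sum|\varphi_j|\le Cf_0$. So for large $n$, each $f_\omega$ is a density between $f_0/2$ and $2f_0$.

*A lower bound for every estimator.* We use Assouad's argument. Changing one sign gives a $\chi^2$-divergence of at most $C\varepsilon^2h=Cc_1^2/n$. For small $c_1$ and uniformly distributed $\omega$, every guess of $\omega_j$ from the sample is therefore wrong with probability at least $\frac14$.

Use the sign of $\int(\tilde f_n-f_0)\varphi_j$ as the guess. When it is wrong, $|\int(\tilde f_n-f_\omega)\varphi_j|\ge6h\varepsilon$. There are at least $c/h$ indices, and $\sum|\varphi_j|\le C$. Hence

$$\operatorname{Ave}_\omega E\|\tilde f_n-f_\omega\|_1\ge c\varepsilon .\tag{5.2}$$

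*Knots adapted to $f_\omega$.* For a sequence $t$ define
$$(Lt)_i=\frac1{r+1}\sum_{l=0}^rt_{i+l}-\frac1{r-1}\sum_{l=1}^{r-1}t_{i+l}.$$
This is a nonzero finite convolution, and it annihilates arithmetic progressions. For a knot sequence, the first mean is $\xi_i$ and the second is the $i$-th B-spline coefficient of the identity function. Thus

$$\int Q_T(x,y)\,y\,dy-x=\sum_i(Lt)_iN_i(x).\tag{5.3}$$

Let $N$ be the B-spline with knots $0,\dots,r$, and let $Q_1$ be the operator with integer knots. Let $S=\sum a_iN(\cdot-i)$, $a\in\ell_2$, be the spline whose Fourier transform agrees with $\hat\varphi$ on $[-\pi,\pi]$. For $|u|\le\pi/2$ and $l\ne0$,
$$\Big|\frac{\hat N(u+2\pi l)}{\hat N(u)}\Big|=\Big|\frac{u}{u+2\pi l}\Big|^r\le(4|l|-1)^{-r}.$$
So $\|S-\varphi\|_2\le C3^{-r}$.

The symbol of $L$ vanishes only on a null set, so $L$ maps the finitely supported sequences onto a dense subset of $\ell_2$. Approximating the coefficients of the spline $S-Q_1\varphi$, we find a finitely supported $\tau$, depending only on $r$, such that the integrable function
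$$\eta=Q_1\varphi-\varphi+\sum_i(L\tau)_iN(\cdot-i)$$
satisfies $\|\eta\|_2\le C3^{-r}$. Let $T_\omega$ have the knots
$$t_i=ih+4\varepsilon\sum_j\omega_j\tau_{i-6j}.$$
They differ from $ih$ by $O(\varepsilon)=o(h)$, and only within distance $O(h)$ of $[\frac13,\frac23]$. So $N_i-N(\cdot/h-i)\to0$, $w_i/h\to1$ and $\sigma_i/h\to\sqrt{r/12}$, uniformly in $x$, $i$ and $\omega$.

On $[\frac15,\frac45]$, (5.3) gives
$$Q_{T_\omega}f_0-f_0=\varepsilon\sum_j\omega_j\sum_i(L\tau)_{i-6j}N_i .$$
Outside this interval the operator is the one with equally spaced knots. Its $L_1$ error on $f_0$ is $O(h^2)=o(\varepsilon)$ by Ciesielski's estimate [15, Lemma 2]. In the terms that carry the factor $\varepsilon$, we may replace $T_\omega$ by the equally spaced knots at a cost $o(\varepsilon)$ in $L_1$. Consequently
$$\Big\|Q_{T_\omega}f_\omega-f_\omega-\varepsilon\sum_j\omega_j\eta(\cdot/h-6j)\Big\|_1=o(\varepsilon).$$
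The last sum has $L_1$ norm $o(1)$ outside $[0,1]$. By the orthogonality of the signs, its $L_1[0,1]$ norm averages at most $\|\eta\|_2$. The average bias is thus at most $C3^{-r}\varepsilon+o(\varepsilon)$.

For large $n$ we have $Q_{T_\omega}(x,y)\le C/(h\sqrt r)$ by (1.4). Also $Q_{T_\omega}f_\omega\le Cf_0$, since the kernel vanishes for $|x-y|>1$. Therefore
$$E\|f_{n,T_\omega}-Q_{T_\omega}f_\omega\|_1\le\int\Big(\frac1n\int Q_{T_\omega}(x,y)^2f_\omega(y)\,dy\Big)^{1/2}dx\le\frac{C\int\sqrt{f_0}}{(nh\sqrt r)^{1/2}}\le Cr^{-1/4}\varepsilon .$$
Since $n^{-1/2}=o(\varepsilon)$, we conclude that for large $n$,
$$\operatorname{Ave}_\omega\big(R_{n,r}(f_\omega)+n^{-1/2}\big)\le Cr^{-1/4}\varepsilon .$$
Comparison with (5.2) shows that some $f_\omega$ satisfies (c). ∎
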